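# Second-Order Cube-Root Asymptotics of the Least Quartile Difference and Rank Correlation Estimators

Claude

*Autonomous unpublished manuscript*

The least quartile difference (LQD) estimator and the maximum rank correlation estimator both optimize a discontinuous count of pairs. We determine what this discontinuity costs, assuming sub-Gaussian carriers and some smoothness and nondegeneracy conditions. With $d$ slopes and $d\log^3n=o(n)$, each estimator differs from its linear approximation by $O_P(d^{1/3}n^{-2/3}+d\log^{3/2}n/n)$. For the LQD at the Gaussian model neither term can be improved, apart from the logarithm. For fixed $d$, the remainder multiplied by $n^{2/3}$ converges to a Chernoff-type variable that is independent of the normal limit. The mean squared error, truncated on a negligible event, is then $Vn^{-1}+\Gamma n^{-4/3}+o(n^{-4/3})$. In Gaussian simple regression this gives the LQD an efficiency of about $1/(1.490+5.011\,n^{-1/3})$, in close agreement with published simulations.

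KEY WORDS: Bahadur representation; Chernoff distribution; Finite-sample efficiency; Generalized S-estimator; Increasing dimension; U-process.

## 1. INTRODUCTION

High-breakdown regression estimators tend to be inefficient. The least median of squares (LMS) estimator (Rousseeuw 1984) minimizes a quantile of the absolute residuals and converges only at rate $n^{-1/3}$. Its limit is the location of the maximum of a Gaussian process with parabolic drift (Davies 1990; Kim and Pollard 1990). Croux, Rousseeuw, and Hössjer (1994) proposed using the differences of the residuals instead. Their least quartile difference (LQD) estimator minimizes

$$Q_n(\beta)=\{|r_i(\beta)-r_j(\beta)|;\ i<j\}_{k:N},\qquad N=\binom n2,\quad k=\binom{[(n+p+1)/2]}{2},\tag{1}$$

the $k$th smallest of the $N$ differences, where $p=d+1$ counts the $d$ slopes and the intercept. The LQD has the maximal breakdown point and is asymptotically normal (Hössjer, Croux, and Rousseeuw 1994), with a Gaussian efficiency of 67.1%. But the simulation of Croux et al. (1994, table 2) gave only 38.6% at $n=100$ and 45.3% at $n=200$. This slow convergence was left unexplained.

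The maximum rank correlation estimator of Han (1987) has the same structure and is also asymptotically normal (Sherman 1993). For such rank estimators, Subbotin (2007) bounded the error of the normal approximation by roughly $n^{-1/6}$. Fan, Han, Li, and Zhou (2020) treated a broader class in increasing dimension, under different assumptions. Their normal approximation requires roughly $d=o(n^{1/6})$, whereas the familiar barrier for smooth estimating equations lies at $d=\sqrt n$ (see Lin, Su, Mou, Ding, and Wainwright 2024).

In this article we show that taking pairs moves the cube-root behavior into the second-order term. Under the conditions of Section 2, we obtain three results for both the LQD and rank estimators. The first is a finite-sample bound on the remainder, which validates the linear approximation up to $d=\sqrt n$, apart from a logarithm. The second is the limit law of the remainder for fixed $d$, a counterpart of the theorem of Kiefer (1967) for sample quantiles. The third, also for fixed $d$, is the exact second term of the risk under smooth losses. Its relative order is $n^{-1/3}$.

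## 2. THE REMAINDER AT FINITE SAMPLES

For the LQD we observe iid data from the model $y_i=\beta'u_i+\alpha+e_i$, with $u_i\in\mathbb R^d$ independent of $e_i$. By equivariance we take $\beta=0$, $\alpha=0$, $Eu=0$, and $Euu'=I$. Let $f_D$ be the density of $e_1-e_2$, and define $c$ by $P(|e_1-e_2|\le c)=1/4$. We require two conditions.

(F) The error density $f$ is unimodal and has a bounded second derivative, and $f_D'(c)<0$.

(G) $E\exp\{(v'u)^2/K^2\}\le2$ for all unit vectors $v$, and $u$ has a continuous density bounded by $K^d$.

The errors need not be symmetric or have moments. Note that (F) makes $f$ and $f'$ bounded. Put

$$\psi(y)=f(y-c)-f(y+c),\qquad H=-4f_D'(c)I,\qquad \xi_i=2H^{-1}\psi(e_i)u_i .$$

Then $\xi_i$ is the influence function found by Croux et al. (1994), evaluated at the $i$th observation.

For rank estimators we have iid $z_i=(t_i,x_i)$. Here $t_i$ is the true linear index, in which one coefficient is normalized to 1. The vector $x_i=(y_i,u_i)$ contains the response and the other $d$ carriers. We measure $\beta$ from its true value, so that the estimator maximizes

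$$U_n(\beta)=N^{-1}\sum_{i\ne j}w(x_i,x_j)\,I(t_i+\beta'u_i<t_j+\beta'u_j),\qquad |w|\le1 .\tag{2}$$

Han's estimator has $w=I(y_i<y_j)$. A bounded increasing function of $y_j$ gives the estimator of Cavanagh and Sherman (1998). Let $m_\beta$ be the symmetric kernel of the U-statistic (2), and put

$$\tau(z;\beta)=Em_\beta(z,z_2),\quad U=EU_n,\quad H=-\nabla^2U(0),\quad \xi_i=2H^{-1}\nabla\tau(z_i;0).$$

For these estimators we assume the following.

(R) The conditional density $f(t|x)$ and its first two derivatives in $t$ are bounded by $K$, and $u$ satisfies the moment bound in (G). For all $\beta$ we have $U(0)-U(\beta)\ge\min(|\beta|^2,1)/K$. The law of $\xi_1$ is a mixture in which some density bounded by $K^d$ has weight at least $1/K$.

For example, let $y$ be a strictly increasing function of $t+e$, where $t,u,e$ are independent and standard Gaussian. For Han's estimator, $U(\beta)=\frac12+\pi^{-1}\arcsin\{(2+2|\beta|^2)^{-1/2}\}$, and $\xi$ is $u$ times a function of $(t,y)$. Hence (R) holds with $K$ independent of $d$.

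From now on $\hat\beta$ denotes either the LQD under (F) and (G), or a maximizer of (2) under (R). Ties may be broken in any measurable way. We write

$$\tilde\beta=\frac1n\sum_{i=1}^n\xi_i,\qquad V=E\xi_1\xi_1' .$$

**Theorem 1.** There is a constant $C$, depending only on $K$ (and on $f$ for the LQD), with the following property. If $\lambda\ge1$ and $(d+\lambda)\log^3n\le n$, then with probability at least $1-Ce^{-\lambda}$,

$$|\hat\beta-\tilde\beta|\le C\left\{\Big(\frac{d+\lambda}{n^2}\Big)^{1/3}+\frac{(d+\lambda)\log^{3/2}n}{n}\right\}.\tag{3}$$

(Proofs are collected in the Appendix.) Theorem 3 will show that the first term in (3) is sharp. The second is unavoidable, up to its logarithm, for every equivariant estimator with the influence function of the LQD.

**Theorem 2.** Let $u$ and $e$ be standard Gaussian, and let $\tilde\beta$ be the linear term of the LQD. There is an absolute constant $C$ such that, for $d\ge2$ and $n\ge Cd$, every regression equivariant slope estimator $T_n$ satisfies

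$$P\{|T_n-\tilde\beta|\ge d/(Cn)\}\ge1/3 .$$

Together with Lyapunov's central limit theorem, these results give the following.

**Corollary.** Keep $K$ and, for the LQD, $f$ fixed. If $d\log^{3/2}n=o(\sqrt n)$, then $\sqrt n\,|\hat\beta-\tilde\beta|\to0$ in probability. Moreover, $\sqrt n\,v'\hat\beta/(v'Vv)^{1/2}$ is asymptotically standard normal along any unit vectors $v$ for which $v'Vv$ stays away from zero. For the LQD at the Gaussian model, the first conclusion fails if $\liminf d/\sqrt n>0$ and $d=o(n)$.

*Remark 1.* The last statement concerns the Euclidean norm. An individual contrast may remain normal for larger $d$.

*Remark 2.* For $\lambda\ge d\log n$, Theorem 1 holds without the assumptions on the densities of $u$ and $\xi_1$. Discrete carriers are therefore covered, at the price of further logarithms.

## 3. THE CUBE-ROOT LIMIT

Now fix $d$ and the model. Let $W$ be the continuous centered Gaussian field on $\mathbb R^d$ with $W(0)=0$ and $E\{W(v_1)-W(v_2)\}^2=\sigma^2(v_1-v_2)$. For the LQD we take

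$$\sigma^2(v)=4f_D(c)\,E|v'(u_1-u_2)|,\tag{4}$$

and for rank estimators we take

$$\sigma^2(v)=2E\Big[\{w(x_1,x_2)-w(x_2,x_1)\}^2\,|v'(u_1-u_2)|\int f(t|x_1)f(t|x_2)\,dt\Big].\tag{5}$$

**Theorem 3.** The function $W(v)-\frac12v'Hv$ has almost surely a unique maximizer $Z$, and

$$\big(\sqrt n\,\tilde\beta,\ n^{2/3}(\hat\beta-\tilde\beta)\big)\ \to\ (G,Z)$$

in distribution, where $G\sim N(0,V)$ is independent of $Z$. The matrix $\Gamma=EZZ'$ is finite and nonzero. For the LQD at the Gaussian model, $\operatorname{tr}\Gamma/d^{2/3}$ lies between two positive absolute constants.

Thus $\sqrt n\,\hat\beta$ behaves like $G+n^{-1/6}Z$. The smooth part of the objective function selects the center $\tilde\beta$. Within distance $n^{-2/3}$ of that center, of order $n^{4/3}$ pairs change their contribution to the count. Their noise then moves the optimum, in the same way that the noise of single observations moves the LMS.

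## 4. FINITE-SAMPLE EFFICIENCY

Theorem 3 alone does not determine the efficiency. It only shows that the cross term between $\sqrt n\,\tilde\beta$ and $\sqrt n(\hat\beta-\tilde\beta)$ is $o(n^{-1/6})$, whereas the square of the latter has order $n^{-1/3}$. We prove that the cross term is in fact $o(n^{-1/3})$.

To ensure that moments exist, we replace $\hat\beta$ by 0 when $|\hat\beta|>1$. The probability of this event is smaller than any power of $1/n$, so the replacement is immaterial for bounded losses.

**Theorem 4.** Fix $d$ and the model. Let $\ell:\mathbb R^d\to\mathbb R$ have three continuous derivatives of at most polynomial growth. Then

$$E\ell(\sqrt n\,\hat\beta)=E\ell(G)+\tfrac12n^{-1/3}\operatorname{tr}\{\Gamma\,E\nabla^2\ell(G)\}+o(n^{-1/3}).$$

In particular,

$$nE\hat\beta\hat\beta'=V+n^{-1/3}\Gamma+o(n^{-1/3}).\tag{6}$$

Let us evaluate (6) for the LQD in Gaussian simple regression. Put $q=\Phi^{-1}(5/8)$ and let $\phi$ be the standard normal density. Then $H=2q\phi(q)$ and $\sigma^2(1)=8\phi(q)/\sqrt{2\pi}$. By Brownian scaling, $Z$ is $\{2\sigma(1)/H\}^{2/3}$ times the variable of Chernoff (1964), whose variance is .26356 (Groeneboom and Wellner 2001). This gives $V\approx1.490$ and $\Gamma\approx5.011$, so the two-term approximation to the efficiency is

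$$\frac1{1.490+5.011\,n^{-1/3}} .\tag{7}$$

*Table 1. Gaussian Efficiency of the LQD Slope (in Percent)*

| $n$ | 10 | 20 | 40 | 60 | 80 | 100 | 200 | $10^3$ | $10^4$ | $10^6$ | $\infty$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Croux et al. (1994) | 30.2 | 30.7 | 36.0 | 36.8 | 36.9 | 38.6 | 45.3 | | | | 67.1 |
| Formula (7) | 26.2 | 30.0 | 33.8 | 36.1 | 37.7 | 38.9 | 42.6 | 50.2 | 58.1 | 65.0 | 67.1 |

No constant in (7) was fitted. The published values rest on 1,000 samples and so have standard errors of up to about 2 points. For $n\ge20$ they are all within 2.7 points of (7). They were computed with the $p$-subset algorithm, whereas our theorem concerns the exact minimizer, so the table serves only as an illustration.

*Remark 1.* To match the variance that its linear term has at sample size $n$, the LQD needs asymptotically $(\Gamma/V)n^{2/3}\approx3.36\,n^{2/3}$ additional observations.

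*Remark 2.* In Gaussian multiple regression, Theorem 3 shows that $\operatorname{tr}\Gamma/\operatorname{tr}V$ has order $d^{-1/3}$. The relative size of the cube-root term therefore decreases with the dimension.

## 5. OUTLOOK

Theorem 4 treats smooth losses. An extension to indicator functions would give the exact coverage error of the usual confidence intervals. We also do not know whether the logarithm in (3) can be removed.

Croux et al. (1994) further proposed kernels of order three and higher, and a scatter estimator based on pairwise distances. Our bound on the noise uses the fact that pairs are compared along a line, so those estimators would need a different argument.

## APPENDIX: PROOFS

### Notation

Put $\theta=\beta$ for rank estimators. For the LQD put $\theta=(\beta,s-c)$, and let $U_n(\beta,s)$ be the fraction of pairs with $|r_i-r_j|\le s$. In both cases $U_n$ is a U-statistic with mean $U$, kernel $m_\theta$, and projection $\tau(z;\theta)=Em_\theta(z,z_2)$. Up to an additive constant, $m_\theta$ is the sum of

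$$w(x_1,x_2)\,I\{t_1+\theta'a(x_1)\le t_2+c+\theta'b(x_2)\}\tag{A.1}$$

and the same term with the two observations interchanged.

For rank estimators $c=0$ and $a=b=u$, and the inequality is strict, which makes no difference below. For the LQD we have $t=e$, $x=u$, $w=1$, $a=(-u,0)$, and $b=(-u,1)$, because $I(|r|\le s)=I(r\le s)+I(-r\le s)-1$.

The Hoeffding decomposition is $U_n=\Pi_n+X$, where

$$\Pi_n(\theta)=\frac2n\sum_i\tau(z_i;\theta)-U(\theta),\qquad X(\theta)=N^{-1}\sum_{i<j}\pi m_\theta(z_i,z_j),$$

and $\pi$ centers a kernel in each argument. For index sets $I,J$ that are equal or disjoint, $X_{IJ}$ denotes the part of $X$ formed by the pairs with one index in $I$ and the other in $J$. We put $\gamma=\#I/n$ and $\delta=\{(d+\lambda)/n\}^{1/2}$.

For the LQD, let $F$ be the error distribution function and define

$$g=2f_D(c)>0,\quad \tau_0(y)=F(y+c)-F(y-c),\quad \chi=\frac2g\Big(\frac14-\tau_0\Big),\quad \tilde s=c+\frac1n\sum_i\chi(e_i).$$

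At $\theta=0$ we have $\nabla_\beta\tau=\psi(e)u$, $\nabla_\beta^2U=-H$, $\partial_sU=g$, and $\partial_s\nabla_\beta U=0$. Let $\zeta_i=(\xi_i,\chi(e_i))$ for the LQD and $\zeta_i=\xi_i$ for rank estimators, and put $\tilde\theta=n^{-1}\sum\zeta_i$. In both cases the following holds.

(D) The law of $\zeta_1$ has a component of weight at least $1/C$ whose density is at most $C^d$.

For rank estimators this is assumed. For the LQD, $E\psi'(e)=-2f_D'(c)>0$, so there is an interval on which $f>0$ and $|\psi|\ge1/C$. As $\chi'=2\psi/g$, conditioning $e$ on this interval gives (D).

Through the proof of Theorem 2, constants do not depend on $d$, $n$, or $\lambda$.

### Proof of Theorem 1

We need three lemmas. The first rests on the operator norm of an increment kernel being much smaller than its Hilbert–Schmidt norm. The roles of these two norms are familiar from Giné, Latała, and Zinn (2000).

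**Lemma 1.** Fix $\theta_0$, and let $0<\rho\le n$, $d\le n$, and $\lambda\ge1$. With probability at least $1-e^{-\lambda}$, the oscillation of $X_{IJ}$ on the ball $|\theta-\theta_0|\le\rho$ is at most $C\omega(\gamma,\rho,\lambda)$, where

$$\omega(\gamma,\rho,\lambda)=\frac{\{\gamma\rho(d+\lambda)\}^{1/2}}n+\frac{\rho(d+\lambda)}n+\frac{(d\log n+\lambda)^2\log n}{n^2}.$$

*Proof.* First fix $\theta_1,\theta_2$ at distance $\rho$. Let $\Delta$ be the difference between the kernels (A.1) at these points. The interchanged term is handled identically.

By decoupling (de la Peña and Giné 1999, thm. 3.1.1) and symmetrization, the $L^q$ norm of $\sum\pi\Delta(z_i,z_j)$ is at most $C\|\sum\epsilon_i\epsilon_j^*A_{ij}\|_q$. Here $A_{ij}=\Delta(z_i,z_j^*)I(i\ne j)$, the $z_j^*$ are an independent copy of the sample, and the $\epsilon_i,\epsilon_j^*$ are independent signs. By the Hanson–Wright inequality (Rudelson and Vershynin 2013), for $q\ge2$ this is at most

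$$C\,\big\|\sqrt q\,\|A\|_{\rm HS}+q\|A\|_{\rm op}\big\|_q .\tag{A.2}$$

Attach to $z_i$ the closed interval with end points $t_i+\theta_1'a(x_i)$ and $t_i+\theta_2'a(x_i)$. Its length is $\rho T_i$, with $T_i$ sub-Gaussian. Attach to $z_j^*$ the corresponding interval for the right side of (A.1). If $A_{ij}\ne0$, then the two intervals meet.

Cut the line into cells of length $\rho$. Let $P_{il}$ indicate that the $i$th interval meets cell $l$, and define $P^*_{jl}$ likewise. Then

$$|A_{ij}|\le\sum_lP_{il}P^*_{jl},\qquad \sum_lP_{il}\le T_i+2,\qquad E(P_{il}|x_i)\le C\rho(T_i+1).$$

Put $M=\max_l\sum_iP_{il}(T_i+2)$, and define $M^*$ likewise. Cauchy–Schwarz gives $\|P\|_{\rm op}^2\le M$, so $\|A\|_{\rm op}\le(MM^*)^{1/2}$. The numbers $p_l=E\exp\{P_{1l}(T_1+2)\}-1$ satisfy $p_l\le C\rho$ and $\sum_lp_l\le C$. Hence

$$Ee^M\le1+\sum_l\{(1+p_l)^n-1\}\le Cne^{Cn\rho},$$

and so $\|M\|_q\le C(n\rho+q+\log n)$. The same holds for $M^*$.

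Next, $\|A\|^2_{\rm HS}\le\sum_jY_j$, where $Y_j=\sum_{i,l}P_{il}P^*_{jl}\le M(T_j^*+2)$. Put $S=\sum_{i\in I}(T_i+2)$. Given the $z_i$, the $Y_j$ are independent. Since $e^y-1\le ye^y$, they satisfy $Ee^{Y_j/M}-1\le C\rho S/M$. Their sum therefore has conditional $L^q$ norm at most $C(n\rho S+qM)$. As $\|S\|_q\le C(\gamma n+q)$, we get

$$\Big\|\sum_jY_j\Big\|_q\le C\{\gamma n^2\rho+q(n\rho+q+\log n)\}.\tag{A.3}$$

Inserting these bounds in (A.2) gives

$$\|X_{IJ}(\theta_1)-X_{IJ}(\theta_2)\|_q\le C\{(q\gamma\rho)^{1/2}/n+q(n\rho+q+\log n)/n^2\}.\tag{A.4}$$

Now chain over nets of the ball, of mesh $2^{-l}\rho$ and size at most $(3\cdot2^l)^{d+1}$. Stop when the mesh is below $n^{-3}$, which takes $O(\log n)$ levels. At level $l$ use (A.4) and Markov's inequality with $q=C(ld+\lambda)$. The bounds on the links add up to $C\omega$, and the failure probabilities add up to at most $e^{-\lambda}/2$.

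Within $n^{-3}$ of a point of the last net, (A.1) can change only for pairs whose intervals, now of half-lengths $n^{-3}|a(x_i)|$ and $n^{-3}|b(x_j)|$, meet. The variables $|a|/\sqrt d$ and $|b|/\sqrt d$ are sub-Gaussian, so (A.3) applies to the number of these pairs with $\rho=n^{-3}\sqrt d$. By decoupling and Jensen's inequality, the remaining oscillation, including its centering terms, has $L^q$ norm at most $Cq(q+\log n)/n^2$. A union bound with $q=C(d\log n+\lambda)$ finishes the proof. ∎

**Lemma 2.** Let $\delta\le1$ and $0<\rho\le1$. With probability at least $1-Ce^{-\lambda}$,

$$\sup_\theta|U_n-U|+|\tilde\theta|+|\nabla\Pi_n(0)-\nabla U(0)|\le C\delta,\qquad |X(0)|\le C\delta^2,$$

$$\sup_{|\theta|\le\rho}\|\nabla^2\Pi_n(\theta)-\nabla^2U(0)\|_{\rm op}\le C(\delta+\rho).$$

*Proof.* The sets in (A.1) form a Vapnik–Chervonenkis class of dimension $O(d)$. Hoeffding's representation of a U-statistic as an average of iid means, together with the bounded differences inequality, gives the bound on $U_n-U$. The bound on $X(0)$ follows from (A.2), with both norms at most $Cn$.

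Now integrate (A.1) over one observation and differentiate. For a unit vector $v$, the variable $v'\nabla\tau(z;0)$ is sub-Gaussian and $v'\nabla^2\tau(z;0)v$ is subexponential. Bernstein's inequality on a net of the sphere gives the assertions at $\theta=0$.

Put $\Lambda(y)=\rho|y|^3/(1+\rho|y|)$. This function is convex, is comparable to $y^2\min(1,\rho|y|)$, and satisfies $\Lambda(2y)\le8\Lambda(y)$. The derivative of the conditional density is bounded and Lipschitz. Hence, for $|\theta|\le\rho$,

$$\|\nabla^2\Pi_n(\theta)-\nabla^2\Pi_n(0)\|_{\rm op}\le C\rho+C\sup_{|v|\le1}\frac1n\sum_i\{\Lambda(v'a(x_i))+\Lambda(v'b(x_i))\}.$$

By convexity we may restrict $v$ to a $\frac12$-net of the sphere, at the cost of a factor 8. For fixed $v$ we have $Ee^{\Lambda(v'a)/C}\le1+C\rho$, and likewise for $b$. So the supremum is at most $C(\rho+\delta^2)$ with the required probability. ∎

The next lemma centers the ball at $\tilde\theta$ without losing a logarithm.

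**Lemma 3.** Suppose that $I\cup J$ omits at least $n/4$ indices, that $1/n\le\rho\le1$, and that $\delta$ is smaller than a suitable constant. With probability at least $1-Ce^{-\lambda}$, the oscillation of $X_{IJ}$ on $|\theta-\tilde\theta|\le\rho$ is at most $C\omega(\gamma,\rho,\lambda)$.

*Proof.* By Lemma 2 we may restrict attention to $|\tilde\theta|\le C\delta$. If $\rho\ge\delta$, apply Lemma 1 with center 0. Otherwise take a $\rho$-net of the ball of radius $C\delta$, with at most $(C\delta/\rho)^{d_0}$ points, where $d_0=\dim\theta$. Call a net point bad if the conclusion of Lemma 1 fails there, for radius $2\rho$ and a parameter $\lambda_1$.

Draw each omitted $\zeta_i$ from the mixture in (D). Except with probability $e^{-n/C}$, at least $n/C$ of them come from the bounded density. We use the following result of Bobkov and Chistyakov (2014): if independent vectors in $\mathbb R^{d_0}$ have densities bounded by $M_i$, then the density of their sum is bounded by $(e^{-1}\sum M_i^{-2/d_0})^{-d_0/2}$.

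Thus, given the mixture labels and the observations in $I\cup J$, the vector $\tilde\theta$ has density at most $(C\sqrt n)^{d_0}$. It falls in a given ball of radius $\rho$ with probability at most $(C\rho\sqrt{n/d})^{d_0}$. The bad points are determined by the observations in $I\cup J$. So the probability that $\tilde\theta$ lies within $\rho$ of a bad point is at most

$$e^{-n/C}+e^{-\lambda_1}(C\delta\sqrt{n/d})^{d_0}\le e^{-n/C}+e^{-\lambda_1+Cd+\lambda}.$$

Take $\lambda_1=Cd+2\lambda$. When $\lambda\ge d\log n$, a union bound over the net replaces (D), which proves Remark 2 of Section 2. ∎

We now prove the theorem. By enlarging $C$ we may assume that $n$ is large, and hence that $\delta$ is small. We give the argument for the LQD. For rank estimators, omit $s$ throughout.

With $\hat s=Q_n(\hat\beta)$, we have

$$U_n(\hat\beta,\hat s)\ge k/N>U_n(\beta,s)\quad\text{for all }\beta\text{ and all }s<\hat s,\tag{A.5}$$

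where $k/N=\frac14+O(d/n)$. The density $f_D$ is symmetric and unimodal (Hodges and Lehmann 1954), so $U(\beta,s)\le U(0,s)$. From $f_D'(c)<0$ and the Paley–Zygmund inequality we also get $U(\beta,c)\le\frac14-\min(|\beta|^2,1)/C$. The uniform bound in Lemma 2 now gives $|\hat s-c|\le C\delta$ and $|\hat\beta|^2\le C\delta$.

By Lemma 1, $X$ oscillates by at most $C\delta^2$ on the unit ball. By Lemma 2, $\nabla^2_\beta\Pi_n\le-H/2$ on a small fixed ball. Taking $\beta=0$ and $s\uparrow\hat s$ in (A.5) gives

$$0\le C\delta|\hat\beta|-|\hat\beta|^2/C+C\delta^2,$$

so $|\hat\beta|\le C\delta$.

On a ball of radius $C\delta$, Lemma 2 yields

$$\nabla_\beta\Pi_n=-H(\beta-\tilde\beta)+O(\delta^2),\qquad \partial_s\Pi_n=g+O(\delta).\tag{A.6}$$

On that ball we therefore have $U_n(\beta,s)=\frac14+g(s-\tilde s)+O(\delta^2)$. By (A.5), $|\hat s-\tilde s|\le C\delta^2$.

Let $\eta$ be the expression in braces in (3). Split the sample into thirds. This splits $X$ into six parts, to each of which Lemma 3 applies. Use it with radii $2^l\eta$ and parameters $\lambda+l$ for $l\ge0$, noting that $\omega(1,2^l\eta,\lambda+l)\le C(1+l)^22^l\eta^2$. With probability at least $1-Ce^{-\lambda}$, we find

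$$|X(\theta)-X(\tilde\theta)|\le C(1+|\theta-\tilde\theta|/\eta)^{3/2}\eta^2\quad\text{for all }|\theta|\le C\delta.\tag{A.7}$$

Finally take $\beta=\tilde\beta$ and $s\uparrow\hat s$ in (A.5). As $\delta^2\le\eta$, the ratio $y=|\hat\beta-\tilde\beta|/\eta$ satisfies $y^2\le Cy+C(1+y)^{3/2}$ by (A.6) and (A.7). Hence $y\le C$. ∎

### Proof of Theorem 2

Put $l=[d/2]$. Let $P$ be the projection onto the span of the first $l$ columns of the carrier matrix, and let $\mathbf U$ consist of the other $d-l$ columns. Replace the error vector $e$ by $e^*=e-2Pe$. This does not change the law of the data. By equivariance, it does not change the last $d-l$ coordinates of $T_n$ either.

The last $d-l$ coordinates of $\tilde\beta$ change by a fixed multiple of $n^{-1}\mathbf U'\{\psi(e)-\psi(e^*)\}$, with $\psi$ applied coordinatewise. The matrix $\mathbf U$ is independent of $(e,e^*)$. So the norm of this vector is $n^{-1}|\psi(e)-\psi(e^*)|$ times an independent chi variable with $d-l$ degrees of freedom.

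The directions of $e-Pe$ and $Pe$ form a uniformly distributed orthonormal pair. Their lengths are independent of these directions and are chi variables with $n-l$ and $l$ degrees of freedom. Since $\psi'(0)>0$, there is an $\epsilon>0$ with $\psi'\ge1/C$ on $[-2\epsilon,2\epsilon]$. If $n/d$ is large, then with probability at least .9 there are at least $n/C$ indices with

$$|(e-Pe)_i|\le\epsilon,\qquad |Pe|/\sqrt n\le|(Pe)_i|\le2|Pe|/\sqrt n\le\epsilon .$$

On this event, $|\psi(e)-\psi(e^*)|\ge|Pe|/C$. Each of the chi variables with $l$ and $d-l$ degrees of freedom exceeds $\sqrt d/C$ with probability at least .9.

So for a suitable $C$, the two values of $T_n-\tilde\beta$ differ by at least $2d/(Cn)$ with probability at least $2/3$. They have the same law, and the result follows. ∎

### Proof of Theorem 3

From here on $d$ is fixed. We write $\tilde O(a_n)$ for a quantity bounded by $a_n(\log n)^C$, outside an event whose probability is smaller than any power of $1/n$.

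Apply Lemma 1 with $\lambda=\log^2n$, taking a union bound over nets and dyadic radii. Uniformly on the unit ball,

$$X_{IJ}(\theta_1)-X_{IJ}(\theta_2)=\tilde O\big(n^{-1}(\gamma\rho)^{1/2}+n^{-1}\rho+n^{-2}\big),\qquad\rho=|\theta_1-\theta_2|.\tag{A.8}$$

Let $\mathcal B=\{|\beta|\le n^{-1/2}\log^2n\}$, which contains $\hat\beta$ outside a negligible event. For rank estimators put $Y_n(\beta)=U_n(\beta)-U_n(0)$ and $\tilde X=X$. For the LQD put $Y_n(\beta)=g\{Q_n(0)-Q_n(\beta)\}$ and $\tilde X(\beta)=X(\beta,\tilde s)$. In both cases $\hat\beta$ maximizes $Y_n$. Writing $\|v\|^2=v'Hv$, we have uniformly on $\mathcal B$

$$Y_n(\beta)=\tfrac12\|\tilde\beta\|^2-\tfrac12\|\beta-\tilde\beta\|^2+\tilde X(\beta)-\tilde X(0)+\tilde O(n^{-3/2}).\tag{A.9}$$

For rank estimators this follows from Lemma 2. For the LQD, the argument after (A.6) gives $Q_n(\beta)=\tilde s+\tilde O(n^{-1})$. The jumps of $U_n$ are $\tilde O(n^{-2})$ by (A.8). Hence Lemma 2 and (A.8) give

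$$k/N=U_n(\beta,\tilde s)+g\{Q_n(\beta)-\tilde s\}+\tilde O(n^{-3/2}).$$

Subtracting the same relation at $\beta=0$ yields (A.9).

*Fixed centers.* Put $\rho=n^{-2/3}$ and

$$W_n(v;\theta)=n^{4/3}\{X(\theta+\rho v)-X(\theta)\},$$

where $v$ acts on the $\beta$ coordinates. Let $\theta_n\to0$ be nonrandom. Conditioning on $x_1,x_2$ and using dominated convergence gives

$$2\rho^{-1}E(m_{\theta_n+\rho v_1}-m_{\theta_n+\rho v_2})^2\to\sigma^2(v_1-v_2).$$

Centering the kernel changes its second moment by $O(\rho^2)$. So the covariances of $W_n(\cdot\,;\theta_n)$ converge to those of $W$.

Next take two centers $o_1/\sqrt n$ and $o_2/\sqrt n$. Given $x_1,x_2$, an increment at either center vanishes unless $t_1-t_2$ lies in one or two intervals of length $O(\rho)$. The intervals for the two centers are eventually disjoint, unless $o_1-o_2$ is orthogonal to $a(x_1)-b(x_2)$ or to $a(x_2)-b(x_1)$. When such a vector is zero, the corresponding increment vanishes. By Fubini's theorem and dominated convergence, the cross covariances tend to zero for almost every $(o_1,o_2)$.

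We use theorem 1 of Hall (1984). It states that a degenerate U-statistic with symmetric kernel $k_n$ is asymptotically normal if

$$\{E\bar k_n^2+n^{-1}Ek_n^4\}/(Ek_n^2)^2\to0,\qquad\text{where }\bar k_n(z,z^*)=Ek_n(z_1,z)k_n(z_1,z^*).$$

Let $k_n$ be a linear combination of centered increments at the two centers. If its limiting variance is zero, there is nothing to prove. Otherwise $Ek_n^2$ has order $\rho$, and $Ek_n^4=O(\rho)$ because $k_n$ is bounded. Moreover,

$$E\{(1+|u_1|)\,|k_n(z_1,z)|\}\le C\rho(1+|u|).$$

This gives $|\bar k_n(z,z^*)|\le C\rho(1+|u|)$ and $E|\bar k_n(z,z_2)|\le C\rho^2(1+|u|)$, so $E\bar k_n^2=O(\rho^3)$. Hall's condition holds because $\rho\to0$ and $n\rho\to\infty$.

Lemma 1 gives asymptotic equicontinuity. Hence, for almost every $(o_1,o_2)$, the two processes converge in distribution to independent copies of $W$, uniformly on compact sets.

*The random center.* Fix $0<\gamma<1/3$. Let $B$ consist of $[\gamma n]$ indices and let $A$ be its complement. Define $W_n^A$ like $W_n$, with $X_{AA}$ in place of $X$. For a bounded Lipschitz functional $\Psi$ of the path on a compact set, put

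$$\Psi_n(o)=\Psi\{W_n^A(\cdot\,;o/\sqrt n)\}-E\Psi\{(1-\gamma)W\}.$$

By the preceding step, $E\Psi_n(o_1)\Psi_n(o_2)\to0$ almost everywhere. Thus $\int\Psi_np\to0$ in probability for every $p\in L^1$. As $\Psi_n$ is bounded, this holds uniformly over compact subsets of $L^1$.

The central limit theorem holds in total variation for laws with an absolutely continuous component (Prokhorov's theorem; see Bally and Caramellino 2016). By (D), it applies to $n^{-1/2}\sum_B\zeta_i$. Call the limiting density $p_\gamma$. Conditioning on the observations in $A$, we find for any bounded continuous $h$ that

$$E\Psi_n(\sqrt n\tilde\theta)h(\sqrt n\tilde\theta)=E\int\Psi_n(o)\,h(o)\,p_\gamma\Big(o-n^{-1/2}\sum_A\zeta_i\Big)do+o(1)\to0 .$$

Here we used that the shift is tight, and that bounded sets of shifts give relatively compact families in $L^1$. So $W_n^A(\cdot\,;\tilde\theta)$ converges to $(1-\gamma)W$, independently of the limit of $\sqrt n\tilde\theta$.

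Split $A$ into halves $A_1$ and $A_2$. Lemma 3 applies to $X_{BB}$, $X_{BA_1}$, and $X_{BA_2}$. It shows that $W_n-W_n^A$, centered at $\tilde\theta$, is $O_P(\sqrt\gamma)+o_P(1)$ on compact sets. Letting $\gamma\to0$ gives

$$(\sqrt n\tilde\beta,\ W_n(\cdot\,;\tilde\theta))\to(G,W),\quad\text{with }G\text{ and }W\text{ independent}.\tag{A.10}$$

*The maximizer.* We have $\sigma^2(v)>0$ for $v\ne0$. This is clear in (4). If (5) vanished, then $v'Hv=0$, because $\int f(t|x_1)f(t|x_2)\,dt=0$ implies $\int f'(t|x_1)f(t|x_2)\,dt=0$. This would contradict (R).

By scaling, $W(v)=o(|v|^2)$ almost surely, so a maximizer exists. It is unique because the increments of $W$ are nondegenerate (Kim and Pollard 1990, lemma 2.6). Put

$$Z_n=n^{2/3}(\hat\beta-\tilde\beta),\qquad D_n=W_n(Z_n;\tilde\theta)-\tfrac12\|Z_n\|^2,\qquad D=W(Z)-\tfrac12\|Z\|^2 .$$

Theorem 1 makes $Z_n$ tight. By (A.9), (A.10), and the argmax continuous mapping theorem,

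$$(\sqrt n\tilde\beta,Z_n,D_n)\to(G,Z,D),\quad\text{with }G\text{ independent of }(Z,D).\tag{A.11}$$

Passing to the limit in Theorem 1 gives $E|Z|^2\le Cd^{2/3}$, with $C$ as independent of $d$ as it is there.

For the lower bound we use a scaling identity, known for $d=1$ (see Janson 2013). If the drift is multiplied by $a>0$, then the expected maximum becomes $a^{-1/3}ED$. This is at least $ED-\frac12(a-1)E\|Z\|^2$, with equality at $a=1$. Differentiating gives $E\|Z\|^2=\frac23ED>0$.

For the LQD at the Gaussian model, Sudakov's inequality gives $ED\ge(dR)^{1/2}/C-CR^2$ for every radius $R$. Optimizing in $R$ gives $ED\ge d^{2/3}/C$. ∎

### Proof of Theorem 4

We prove three further lemmas, and then evaluate one covariance in two ways.

**Lemma 4.** The total variation distance between the laws of $\sum_{i\le m}\zeta_i$ and its translate by $v$ is at most $C(1+|v|)/\sqrt m$. For the LQD, the same holds for $\sum_{i\le m}\xi_i$ given the errors, outside an event of probability $Ce^{-m/C}$.

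*Proof.* By (D), the law of $\zeta_1+\zeta_2$ has a component with a continuous density. It therefore has a component with a smooth density of finite Fisher information. Except with probability $Ce^{-m/C}$, at least $m/C$ disjoint pairs come from this component. By Stam's inequality, their sum has Fisher information at most $C/m$ in every direction. A shift by $v$ thus moves its law by at most $C|v|/\sqrt m$.

For the conditional statement, $u$ itself has such a component, and at least $m/C$ of the $|\psi(e_i)|$ exceed $1/C$. ∎

**Lemma 5.** If $\Psi$ has polynomial growth, then

$$E\{\tilde X(\tilde\beta)-\tilde X(0)\}\Psi(\sqrt n\tilde\beta)=\tilde O(n^{-3/2}).$$

*Proof.* It suffices to treat $X(L\tilde\theta)-X(0)$, where $L$ is the identity or the projection onto the scale coordinate. We may insert the indicator of $|\tilde\theta|\le n^{-1/2}\log^2n$. By exchangeability, the expectation is then $E\Delta(z_1,z_2;\tilde\theta)$, where

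$$\Delta(z_1,z_2;\theta)=\pi(m_{L\theta}-m_0)(z_1,z_2)\,\Psi(\sqrt n\beta)\,I(|\theta|\le n^{-1/2}\log^2n).$$

Let $\mu$ be the law of $\sum_{i\ge3}\zeta_i$, and let $[v]$ denote the point mass at $v$. For fixed $\theta$, the kernel $\Delta$ is centered in each of $z_1$ and $z_2$. So we may replace the conditional law $[\zeta_1]*[\zeta_2]*\mu$ of $n\tilde\theta$ by the signed measure

$$([\zeta_1]-[0])*([\zeta_2]-[0])*\mu .$$

Write $\mu$ as a convolution of two halves and apply Lemma 4 to each. The signed measure has norm at most $C(1+|u_1|)(1+|u_2|)/n$. Because the conditional density of $t$ is bounded,

$$E\{(1+|u_1|)(1+|u_2|)\sup_\theta|\Delta|\}=\tilde O(n^{-1/2}),$$

and the lemma follows. ∎

**Lemma 6.** For the LQD, let $\epsilon_n=\tilde O(n^{-3/2})$ be nonrandom, and put $\mathcal S=\{\beta\in\mathcal B:Q_n(\beta)\le\hat s+\epsilon_n\}$. Then $E\operatorname{diam}\mathcal S=\tilde O(n^{-3/4})$.

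*Proof.* Let $B$ consist of $[n^{2/3}]$ indices and let $A$ be its complement. Condition on all errors and on the $u_i$ with $i\in A$. This fixes the function

$$M(a)=\sup_{|\beta|\le1/2}\{X_{AA}(\beta,\tilde s)-\tfrac12\|\beta-a\|^2\}.$$

By (A.8), for $|a|\le1/4$ only points within $\tilde O(n^{-2/3})$ of $a$ matter in this supremum. So $M$ has Lipschitz constant $\tilde O(n^{-2/3})$ there.

By (A.8) and (A.9), the set $\mathcal S$ lies within $\tilde O(n^{-2/3})$ of $\tilde\beta$. On that neighborhood, $X-X_{AA}$ varies by $\tilde O(n^{-3/2})$, by (A.8) with $\gamma\le n^{-1/3}$. Hence every point of $\mathcal S$ attains $M(\tilde\beta)$ up to $\tilde O(n^{-3/2})$.

Take $|v|=n^{-3/4}$, and put $J(a)=M(a+v)-M(a)$. Using $\beta_1,\beta_2\in\mathcal S$ as candidates in $M(\tilde\beta+v)$ and $M(\tilde\beta-v)$ gives

$$v'H(\beta_1-\beta_2)\le J(\tilde\beta)-J(\tilde\beta-v)+\tilde O(n^{-3/2}).$$

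Here $J=\tilde O(n^{-17/12})$. By Lemma 4, the conditional laws of $\tilde\beta$ and $\tilde\beta-v$ are within $Cn^{-1/12}$ in total variation. So the right side has expectation $\tilde O(n^{-3/2})$. Now let $v$ run over the coordinate directions. ∎

In what follows, scale values are capped at $2c$ when they appear inside expectations. Together with the truncation of $\hat\beta$, this makes all exceptional events negligible. Randomly permuting the sample before computing $\hat\beta$ does not change its law. We may therefore assume that $\hat\beta$ treats the observations symmetrically.

Put $G_n=\sqrt n\tilde\beta$. Theorem 1 and (A.7), used for $1\le\lambda\le\log^2n$, show that $Z_n$ and $D_n$ have bounded moments of all orders. Lindeberg's replacement argument gives $E\ell(G_n)=E\ell(G)+O(n^{-1/2})$. By (A.11) and a Taylor expansion of $\ell(G_n+n^{-1/6}Z_n)$, it remains to prove that

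$$E\,h(G_n)'VH(\hat\beta-\tilde\beta)=o(n^{-5/6}),\qquad h=V^{-1}H^{-1}\nabla\ell .\tag{A.12}$$

The matrix $V$ is invertible by (D).

Let $\mathcal D=(z_2,\dots,z_n)$ and $h_1=h(G_n-\xi_1/\sqrt n)$, which is a function of $\mathcal D$. We evaluate

$$\mathcal I=nE\{Y_n(\hat\beta)\,\xi_1'h_1\}$$

in two ways. The first uses the Gaussian identity behind Stein's method (Stein 1986). The second uses a leave-one-out comparison, of the kind found in stability arguments (Bousquet and Elisseeff 2002).

*First evaluation.* By (A.9), $Y_n(\hat\beta)=\frac12\|\tilde\beta\|^2+Y^*$, where

$$Y^*=\tilde X(\tilde\beta)-\tilde X(0)+n^{-4/3}D_n+\tilde O(n^{-3/2})=\tilde O(n^{-5/4}).$$

Expanding the square shows that $\frac12\|\tilde\beta\|^2$ contributes $Eh(G_n)'VH\tilde\beta+O(n^{-1})$ to $\mathcal I$.

Put $\mathcal Ah(y)=y'h(y)-\operatorname{tr}\{V\nabla h(y)\}$. Taylor's theorem gives

$$\sum_i\xi_i'h(G_n-\xi_i/\sqrt n)=\sqrt n\,\mathcal Ah(G_n)+\tilde O(1).$$

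By exchangeability and Lemma 5, the contribution of $Y^*$ is therefore

$$n^{-5/6}E\{D_n\mathcal Ah(G_n)\}+\tilde O(n^{-1}).$$

By (A.11), this expectation tends to $ED\cdot E\mathcal Ah(G)$, which is zero by Gaussian integration by parts. Thus

$$\mathcal I=Eh(G_n)'VH\tilde\beta+o(n^{-5/6}).\tag{A.13}$$

*Second evaluation for rank estimators.* Write $Y_n=R_0+R_1$, where

$$R_1(\beta)=N^{-1}\sum_{j\ge2}(m_\beta-m_0)(z_1,z_j).$$

Let $\beta^-$ be the estimator computed from $\mathcal D$. It maximizes $R_0$, so

$$0\le Y_n(\hat\beta)-R_0(\beta^-)-R_1(\beta^-)\le R_1(\hat\beta)-R_1(\beta^-).\tag{A.14}$$

Let $\kappa(z_1)$ be either 1 or a coordinate of $\xi_1$. The function $\beta\mapsto E\kappa(z_1)(m_\beta-m_0)(z_1,z)$ has Lipschitz constant $C(1+|u|)$. Its mean over $z$ is $\frac12E(\kappa\xi_1')H\beta+O(|\beta|^2)$. Bernstein's inequality on a net of $\mathcal B$ gives

$$nE\{\kappa(z_1)R_1(\beta^-)\,|\,\mathcal D\}=E(\kappa\xi_1')H\beta^-+\tilde O(n^{-1}).\tag{A.15}$$

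With $\kappa=1$ this yields $nER_1(\beta^-)=\tilde O(n^{-1})$. By exchangeability, $nER_1(\hat\beta)=2EY_n(\hat\beta)=\tilde O(n^{-1})$. So the nonnegative gap in (A.14) contributes only $\tilde O(n^{-1})$ to $\mathcal I$. The term $R_0(\beta^-)$ contributes zero, and (A.15) gives

$$\mathcal I=Eh_1'VH\beta^-+\tilde O(n^{-1}).$$

Together with (A.13), this is (A.12) for sample size $n-1$. Passing from $n$ to $n-1$ in the linear terms costs only $\tilde O(n^{-1})$.

*Second evaluation for the LQD.* Here the first observation also moves the quantile, so a finer comparison is needed. Let $Q(\beta;y)$ be the objective (1) with the first residual replaced by the number $y$. It depends on the data only through $\mathcal D$, and $Q_n(\beta)=Q(\beta;e_1-\beta'u_1)$.

We claim that, uniformly in $\beta\in\mathcal B$ and $y_1,y_2\in\mathbb R$, with $\rho=\min(1,|y_1-y_2|)$,

$$ng\{Q(\beta;y_2)-Q(\beta;y_1)\}=2\tau_0(y_1)-2\tau_0(y_2)+\tilde O(n^{-1/2}\rho^{1/2}+n^{-1}).\tag{A.16}$$

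Indeed, both quantiles are $c+\tilde O(n^{-1/2})$. By the relative Vapnik–Chervonenkis inequality, the empirical measure of every slab $S$ in $(u,e)$ space is within $\tilde O(\{P(S)/n\}^{1/2}+1/n)$ of $P(S)$. Hence, at a fixed $s=c+\tilde O(n^{-1/2})$, the fraction of pairs counted with $y_1$ exceeds that with $y_2$ by

$$\frac2n\{\tau_0(y_1)-\tau_0(y_2)\}+\tilde O(n^{-3/2}\rho^{1/2}+n^{-2}).$$

For fixed $y$, changing $s$ by $\Delta$ in this range changes the fraction by

$$g\Delta+\tilde O(n^{-1/2}|\Delta|+n^{-1}|\Delta|^{1/2}+n^{-2}).$$

This follows from Lemma 2 and (A.8) applied to $\mathcal D$, and from the slab bound for the pairs involving $y$. At either quantile the fraction equals $k/N+\tilde O(n^{-2})$. Comparing the last two displays shows first that the quantiles differ by $\tilde O(\rho/n+n^{-2})$, and then gives (A.16).

Let $\beta^-$ minimize $Q(\cdot\,;0)$ over $\mathcal B$, with minimum $s^-$. Put $r=e_1-u_1'\beta^-$. Let $\beta^\circ$ minimize $Q(\cdot\,;r)$ over $\mathcal B$, with minimum $s^\circ$. Thus $\beta^-$ and $s^-$ are functions of $\mathcal D$, whereas $\beta^\circ$ and $s^\circ$ are functions of $(\mathcal D,r)$.

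The variables $Q_n(0)$, $s^-$, and $h_1$ do not involve $u_1$, which has mean zero. Therefore

$$\mathcal I=E\{ng(s^--s^\circ)\,\xi_1'h_1\}+E\{ng(s^\circ-\hat s)\,\xi_1'h_1\}.\tag{A.17}$$

For any bounded function $\kappa$, which may depend on $\mathcal D$,

$$|E\{\kappa(r)\xi_1|\mathcal D\}|=C\Big|\int\kappa(y)\,E\big[u\{(\psi f)(y+u'\beta^-)-(\psi f)(y)\}\big]dy\Big|\le C|\beta^-|\sup|\kappa|,\tag{A.18}$$

because $(\psi f)'$ is integrable.

By (A.16), $ng(s^--s^\circ)=2\tau_0(r)-2\tau_0(0)+\tilde O(n^{-1/2})$, uniformly in $r$. By (A.18), this error term contributes $\tilde O(n^{-1})$. Also,

$$2\tau_0(r)=2\tau_0(e_1)+\xi_1'H\beta^-+\tilde O(n^{-1}).$$

So the first term of (A.17) equals

$$Eh_1'VH\beta^-+\tilde O(n^{-1}).\tag{A.19}$$

By (A.16), the functions $Q_n$, $Q(\cdot\,;0)$, and $Q(\cdot\,;r)$ differ on $\mathcal B$ by constants, up to $\tilde O(n^{-3/2})$. Outside a negligible event, $\hat\beta$, $\beta^-$, and $\beta^\circ$ therefore lie in a set $\mathcal S$ as in Lemma 6. Put $L(\beta)=\xi_1'H(\beta-\beta^-)$. For $\beta\in\mathcal S$, (A.16) gives

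$$|ng\{Q(\beta;r)-Q_n(\beta)\}-L(\beta)|\le\Xi,\qquad \Xi=\tilde O\big(n^{-1/2}(\operatorname{diam}\mathcal S)^{1/2}+n^{-1}\big).$$

Lemma 6 gives $E\Xi=\tilde O(n^{-7/8})$. As $\hat\beta$ and $\beta^\circ$ are minimizers,

$$L(\beta^\circ)-\Xi\le ng(s^\circ-\hat s)\le L(\hat\beta)+\Xi .$$

By exchangeability, $EL(\hat\beta)=E\tilde\beta'H\hat\beta=\tilde O(n^{-1})$. By (A.18), $EL(\beta^\circ)=\tilde O(n^{-1})$. It follows that

$$E|ng(s^\circ-\hat s)-L(\hat\beta)|=\tilde O(n^{-7/8}).$$

The second term of (A.17) is thus

$$Eh_1'\xi_1\xi_1'H\hat\beta-Eh_1'VH\beta^-+\tilde O(n^{-7/8}).$$

In the first expectation, replacing $h_1$ by $h(G_n)$ costs $\tilde O(n^{-1})$. By exchangeability we may then replace $\xi_1\xi_1'$ by $n^{-1}\sum\xi_i\xi_i'=V+\tilde O(n^{-1/2})$. Adding (A.19) gives

$$\mathcal I=Eh(G_n)'VH\hat\beta+\tilde O(n^{-7/8}).$$

Since $7/8>5/6$, comparison with (A.13) proves (A.12). ∎
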